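\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\efouter}{\textnormal{EF1\textsubscript{outer}}}

\title{Cutsets and EF1: A Short Proof of the Obstruction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Zwicker proved that a cutset of valence $\Sigma\tau$ and gap $r\ge2$ in a finite connected graph blocks connected EF1 (envy-free up to one good) allocations for $n$ agents whenever $\Sigma\tau<n<\Sigma\tau+r$. The blocking valuation is common and monotone, and can be taken additive if the cutset is tame. Their proof builds and analyzes one valuation for tame cutsets and another for the rest. We prove the full theorem with a single formula, which is always monotone and is additive when the cutset is tame. Under it, every connected allocation has a share worth at least $6$ and a share worth at most $3$, while deleting a vertex costs at most $2$. A small variation shows that for every cutset, and the same range of $n$, the blocking valuation can be taken submodular.
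\end{abstract}

\section{Introduction}

A cake modeled by an interval can be cut into subintervals, one per agent, so that nobody envies anybody else~\cite{Stromquist}. With indivisible goods one settles for \emph{envy-freeness up to one good}, or EF1~\cite{Budish}, which monotone valuations always permit~\cite{LMMS}. Fair division of graphs~\cite{Bouveret} combines features of both settings: the goods are vertices, and every share must be connected. A graph with a Hamiltonian path has a connected EF1 allocation for any number of agents with monotone valuations~\cite{Bilo,Igarashi}, but other graphs need not have one.

Chen and Zwicker~\cite{CZ} explain many such failures by \emph{cutsets}. A cutset separates the graph into many parts and allows only a few agents to travel between them. Their main theorem concerns any number of agents that exceeds this allowance but is smaller than the number of parts. It says that some common monotone valuation then admits no connected EF1 allocation. If the cutset is \emph{tame}, meaning that at most one of its members has several vertices, the valuation can be additive.

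\smallskip
\noindent\textbf{Our contributions.}
We give a short, self-contained proof of both assertions (Theorem~\ref{thm:main}). The original proof divides into two cases. For tame cutsets it adds up vertex weights, and for the others it counts the members that a share ``dominates.'' Each case needs its own estimates for an envious share and an envied one.

We remove this division by taking a \emph{maximum} over the members with several vertices, where one would expect a sum. A maximum of additive functions is monotone, and it is additive when there is only one of them. Tameness therefore plays no part in the argument about allocations. One construction and one pair of estimates suffice, and the notion of domination gives way to a threshold on a term of the valuation itself.

A few more lines strengthen the first assertion: for every cutset, and the same numbers of agents, the valuation can be submodular (Proposition~\ref{prop:sub}). The valuation used in~\cite{CZ} for non-tame cutsets is in general not even subadditive, as it relies on pairs of vertices that are worthless separately and valuable together.

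\smallskip
\noindent\textbf{Related work.}
The theorem is due to Chen and Zwicker, and theirs is the only earlier proof of it in full generality that we know. We keep their two pigeonhole counts, their observation about paths between parts (reproved as Claim~\ref{clm:toll}), and their device of giving contact vertices a reduced weight. For tame cutsets our valuation is theirs with different constants. What is new is the formula that extends it to all cutsets, and the submodular variant.

The method goes back to the tridents of Bil\`o et al.~\cite{Bilo}, which handle two agents, and to the cutsets of Igarashi and Zwicker~\cite{IZ} for continuous graphs. More recently, Bousquet et al.~\cite{BCTZ} used related obstructions, called bad sets, to study trees under common binary additive valuations.

\smallskip
\noindent\textbf{Paper outline.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} contains a motivating example, the proof, and the submodular variant. Section~\ref{sec:conclusion} closes with a question.

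\section{Preliminaries: EF1 Allocations and Cutsets}\label{sec:prelim}

Throughout, $G=(V,E)$ is a finite connected graph. A subset of $V$ is \emph{connected} if it is empty or induces a connected subgraph. A \emph{connected allocation} for $n$ agents is a list of $n$ pairwise disjoint connected sets, called \emph{shares}, whose union is $V$.

All agents use one \emph{common} valuation $v\colon 2^V\to\mathbb R_{\ge0}$, with $v(\emptyset)=0$. It is \emph{monotone} if $v(X)\le v(Y)$ whenever $X\subseteq Y$, \emph{additive} if $v(X)=\sum_{x\in X}v(\{x\})$ for all $X$, and \emph{submodular} if $v(X)+v(Y)\ge v(X\cup Y)+v(X\cap Y)$ for all $X,Y$.

\begin{definition}[\cite{Budish,Bilo}]
An allocation is \emph{EF1} if for any two shares $A,B$ with $v(A)>v(B)$, some $x\in A$ satisfies $v(A\setminus\{x\})\le v(B)$. It is \efouter\ if $x$ can always be chosen so that $A\setminus\{x\}$ is also connected.
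\end{definition}

\begin{definition}[generalized cutset~\cite{CZ}]\label{def:cutset}
Let $\mathcal C=\{C_1,\dots,C_t\}$ consist of disjoint nonempty connected subsets of $V$, called \emph{members}. Singleton members are \emph{type-I} and the others are \emph{type-II}. Let $H=\{H_1,\dots,H_m\}$ partition the remaining vertices into nonempty \emph{parts}, which need not be connected. Suppose that:
\begin{compactenum}[(D1)]
\item no edge joins two different parts;
\item no edge joins two different type-II members;
\item for all $i,j$, at most one vertex of $C_i$ has a neighbor in $H_j$; when it exists, it is called the \emph{contact vertex} $s_{i,j}$;
\item in each type-II member $C_i$, different parts have different contact vertices, and the number of contact vertices is odd, say $2\tau_i+1$.
\end{compactenum}
Put $\tau_i=1$ for type-I members, and $\Sigma\tau=\tau_1+\dots+\tau_t$. If $r=m-\Sigma\tau$ is at least $2$, we call $\mathcal C$ a \emph{cutset} with \emph{valence} $\Sigma\tau$, \emph{gap} $r$ and \emph{witness} $H$. It is \emph{tame} if no more than one member is type-II.
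\end{definition}

\section{A Single Valuation and the Obstruction Theorem}\label{sec:main}

We first show, on Graph VI of~\cite{CZ}, what the maximum accomplishes.

\begin{example}
Take two triangles $C_1=\{x_1,x_2,x_3\}$ and $C_2=\{y_2,y_3,y_4\}$ and four more vertices $h_1,\dots,h_4$. Join each triangle vertex to the $h_j$ with the same index. The triangles form a non-tame cutset with valence $2$ and gap $2$. Give weight $2$ to each $h_j$ and weight $1$ to each triangle vertex. If all weights are added, the shares
\[
\{h_1,x_1,x_3,h_3\},\qquad \{x_2,h_2,y_2\},\qquad \{y_3,y_4,h_4\}
\]
are worth $6$, $4$ and $4$, and this allocation is EF1. The second agent passes through neither triangle, but collects value from both. Now let each agent count only the triangle in which she owns the most vertices. The values become $6$, $3$ and $4$, and EF1 fails.
\end{example}

\subsection{Main theorem}

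\begin{theorem}[Chen and Zwicker~\cite{CZ}]\label{thm:main}
Let a finite connected graph $G$ have a cutset $\mathcal C$ with valence $\Sigma\tau$ and gap $r\ge2$, and let $n$ be an integer with $\Sigma\tau<n<\Sigma\tau+r$. Then
\begin{compactitem}[--]
\item under some common monotone valuation, no connected allocation for $n$ agents is \textnormal{EF1}, and hence none is \efouter;
\item if $\mathcal C$ is tame, this valuation can be taken additive.
\end{compactitem}
\end{theorem}

\begin{proof}
Let $T$ consist of one vertex from each part of the witness, and let $U$ be the union of the type-I members. For each type-II member $C_i$, let $K_i$ be its set of contact vertices. Define the \emph{toll} $c(S)$ and the value $v(S)$ of a set $S\subseteq V$ by
\[
c(S)=2|S\cap U|+\max_i|S\cap K_i|,\qquad v(S)=2|S\cap T|+c(S),
\]
where the maximum ranges over the type-II members and is $0$ if there are none. Then $v$ is monotone, and it is additive if there is at most one type-II member. Since $T$, $U$ and the $K_i$ are pairwise disjoint, deleting a vertex lowers $v$ by at most $2$.

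\begin{claim}\label{clm:toll}
A connected set $S$ that meets two parts has $c(S)\ge2$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:toll}]
\renewcommand{\qedsymbol}{$\diamond$}
We may assume that $S$ avoids $U$. Take a path in $S$ from a part $H_j$ to another part, and follow it from its last vertex in $H_j$. By (D1) it next enters a type-II member $C_i$. By (D2), on first leaving $C_i$ it enters a part $H_k$, necessarily with $k\ne j$. So it contains $s_{i,j}$ and $s_{i,k}$ by (D3), and these are two different vertices of $K_i$ by (D4).
\end{proof}

Fix a connected allocation. As $|T|=\Sigma\tau+r>n$, some share $A$ has $|A\cap T|\ge2$. The claim gives $c(A)\ge2$, so $v(A)\ge6$.

A share with toll at least $2$ contains a vertex of $U$ or two vertices of some $K_i$. Shares are disjoint, so at most $|U|+\sum_i\lfloor|K_i|/2\rfloor=\Sigma\tau<n$ of them do so. Hence some share $B$ has $c(B)\le1$. The claim gives $|B\cap T|\le1$, so $v(B)\le3$.

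Thus $v(A\setminus\{x\})\ge 6-2>3\ge v(B)$ for every $x\in A$, and the allocation is not EF1.
\end{proof}

\subsection{A submodular variant}

The proof of Theorem~\ref{thm:main} is complete. The following strengthening comes from replacing the maximum by a count of the parts whose contact vertices a set meets.

\begin{proposition}\label{prop:sub}
Let $G$, $\mathcal C$ and $n$ be as in Theorem~\ref{thm:main}, with $\mathcal C$ not necessarily tame. Under some common, monotone and submodular valuation, no connected allocation for $n$ agents is \textnormal{EF1}.
\end{proposition}

\begin{proof}
Keep the notation above. Let $P_j$ be the set of contact vertices $s_{i,j}$ for which $C_i$ is type-II, and put
\[
w(S)=2|S\cap(T\cup U)|+\sum_{j}\min\{1,|S\cap P_j|\}.
\]
Each term is monotone and submodular, hence so is $w$. By (D3), different vertices of one $K_i$ belong to different sets $P_j$, so $w\ge v$.

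Given a connected allocation, choose $A$ and $B$ as before. Then $w(A\setminus\{x\})\ge4$ for all $x\in A$. Suppose that $B$ meets both $P_j$ and $P_k$, with $j\ne k$. Adding to $B$ a neighbor in $H_j$ and a neighbor in $H_k$ gives a connected set that meets two parts and still has toll at most $1$, contrary to Claim~\ref{clm:toll}. So $B$ meets at most one $P_j$. It also avoids $U$ and has at most one vertex of $T$. Therefore $w(B)\le3$, and the allocation is not EF1.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both halves of the obstruction theorem follow from one valuation, and tameness serves only to turn a maximum into a single term. We have not determined whether tameness can be dropped from the additive assertion. Chen and Zwicker found suitable additive weights for the graph in our example, and Proposition~\ref{prop:sub} gives submodular valuations in general. Does every cutset block connected EF1 allocations under some common additive valuation, for each $n$ with $\Sigma\tau<n<\Sigma\tau+r$?

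\end{document}
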